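# What the Labels Determine: The Zero Noise Posterior in Continuum Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large data limit of graph-based semi-supervised learning leads to the problem of recovering a Gaussian field $u$, in dimension $d\ge2$, from its sign on a subdomain. When the decision boundary $\Gamma$ crosses that subdomain, the labels have prior probability zero. The posterior is computed here in this case, for a general class of Gaussian priors. The labels turn out to determine $\nabla u$ on $\Gamma$, and the posterior is a shifted Gaussian measure, pinned along $\Gamma$ and restricted to an event of positive probability. For the prior with covariance $(\mathcal L+\tau^2I)^{-\alpha}$ that arises from the graph Laplacian, sharp thresholds are found. If $\alpha$ is large enough for $\Gamma$ to be a hypersurface, the labels determine the derivatives of $u$ on $\Gamma$ up to order $\lceil d/2\rceil$, and not beyond. They identify $\alpha$ in every dimension, and $\tau$ exactly when $d\ge5$. For $d\le4$ the law of the labels is, up to equivalence, independent of both $\tau$ and the distribution of the unlabelled data.

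## 1 Introduction

### 1.1 Context

We study the recovery of a function $u:\Omega\subset\mathbb R^d\to\mathbb R$ from its sign on a subset $\Omega'$, under a Gaussian prior. Dunlop, Slepčev, Stuart and Thorpe [13] identified this as the inverse problem underlying graph-based semi-supervised learning, when unlabelled data are abundant and label noise vanishes. Their prior has covariance $(\mathcal L+\tau^2I)^{-\alpha}$. The elliptic operator $\mathcal L$ is the limit of the graph Laplacian, and depends on the density $\rho$ of the unlabelled data. They suggested that this prior might compensate for the ill-posedness of the problem [13, §1.2], and that $\alpha$ and $\tau$ might be learned together with $u$ [13, §5.4]. We determine how far each suggestion holds.

The probit and Bayesian level set methods [3, 18] are shown in [13] to have a common zero noise limit, namely the prior restricted to functions of the correct sign. This covers finitely many labels, or two labelled regions a positive distance apart. In both cases the labels have positive prior probability. The formula has no meaning when the classes meet inside $\Omega'$. Related and later work treats convergence of graph posteriors [15], convergence of minimizers with finitely many labels [28], consistency for clustered data [17], and contraction rates with noisy labels [25]. None of these describes the posterior given the sign on a region containing the decision boundary.

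In signal processing, uniqueness results for zero crossings rely on the signal being band-limited [9]. Our fields have finite smoothness, and $u$ has the same sign as $e^fu$ for every $f$. Any recovery must therefore be probabilistic. The classical result of this kind is due to Kac and Slepian [21]: conditioning a Gaussian process on a zero crossing weights its law by the slope at the crossing. Two other phenomena are close in spirit to what we find. They are the height gap along a level line of the planar Gaussian free field [26], and the rigidity and tolerance of certain point processes [16].

Parameter identifiability is well understood when a Matérn field itself is observed. The parameter $\tau$ cannot be identified for $d\le3$ [29], but can be for $d\ge5$ [1] and for $d=4$ [6, 24]. The equivalence for $d\le3$ underlies the hierarchical level set method [12]. Inference from thresholded fields is also an established subject [11], but to our knowledge the critical dimension for sign data has not been found.

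### 1.2 Our Contribution

Throughout, the true function is drawn from the prior, and $\Gamma$ is its zero set in the labelled region.

- We compute the zero noise posterior for every nondegenerate $C^1$ Gaussian prior whose zero sets are regular. It is a truncated Gaussian measure, and it knows the gradient of the true function on $\Gamma$, including its magnitude. See Theorem 3.1 and the reconstruction formula in Proposition 3.3.
- For the prior of [13] we find the support of this posterior. Derivatives on $\Gamma$ are determined up to order $\lceil d/2\rceil$, as far as they exist, and the only other constraint is the sign. Raising $\alpha$ does not move this threshold. See Theorem 3.4.
- We show that the labels identify $\alpha$, and that they identify $\tau$ if and only if $d\ge5$. See Theorem 4.1.
- We show that for $d\le4$ a learner who uses the wrong $\rho$, or ignores the unlabelled data, incurs only a finite total excess loss over infinitely many labels. This fails for $d\ge5$. See Corollary 4.2.

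The main idea is that the Kac–Slepian weights attached to many zeros combine to give strong log-concavity, which freezes the gradient. Gaussian isoperimetry then allows passage to the whole of $\Gamma$.

### 1.3 Paper Structure

Section 2 defines the prior, the labels and the zero noise posterior. Section 3 describes this posterior, and section 4 concerns the parameters of the prior. Section 5 lists what remains open. The proofs are collected in the Appendix, section 6.

## 2 The Continuum Problem

### 2.1 Function Space Setting

**Assumptions 1 (on $\Omega$, $\rho$ and $\Omega'$).** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with $C^{1,1}$ boundary. The probability measure $\mu$ has a smooth, strictly positive density $\rho$ on $\overline\Omega$. The labelled region $\Omega'$ is a nonempty open set with smooth boundary, and $\overline{\Omega'}\subset\Omega$.

Let $\mathcal Lu=-\rho^{-1}\nabla\cdot(\rho^2\nabla u)$, with Neumann boundary conditions. This operator is self-adjoint on $L^2_\mu$. The prior of [13] is

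$$\nu_0=N(0,\mathcal C),\qquad \mathcal C=(\mathcal L+\tau^2I)^{-\alpha},\qquad \tau>0,\qquad s:=\alpha-\tfrac d2>0. \tag{2.1}$$

Its Cameron–Martin space is $\mathcal H^\alpha$, the domain of $\mathcal L^{\alpha/2}$. Its draws are locally $C^\sigma$ in $\Omega$ for every $\sigma<s$.

### 2.2 General Gaussian Priors

Fix an integer $k\ge1$. Let $X$ be the separable Banach space of functions in $L^2(\Omega)$ whose restriction to $\Omega'$ lies in $C^k(\overline{\Omega'})$. Call $v\in X$ *regular* if zero is a regular value of both $v|_{\overline{\Omega'}}$ and $v|_{\partial\Omega'}$.

**Assumptions 2 (on $\nu_0$).** The prior $\nu_0$ is a centred Gaussian measure on $X$, with Cameron–Martin space $H$. For $u\sim\nu_0$:

- (G1) the vector $(u(x_i),\nabla u(x_i))_{i\le n}$ is nondegenerate for any distinct $x_1,\dots,x_n\in\overline{\Omega'}$;
- (G2) $u$ is almost surely regular.

**Lemma 2.1.** *Let Assumptions 1 hold and let $s>\frac{2d}{d+1}$. Then the prior (2.1) satisfies Assumptions 2, with $k$ the largest integer strictly below $s$.*

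In particular $\alpha\ge\frac d2+2$ suffices.

### 2.3 Small Noise Limit

Let $S$ be the sign function and let $u\sim\nu_0$. The labels and the decision boundary are

$$y=S(u)|_{\Omega'}\in L^2(\Omega'),\qquad \Gamma=\{x\in\overline{\Omega'}:u(x)=0\}.$$

For regular $u$, the set $\Gamma$ consists of the points all of whose neighbourhoods contain both labels with positive measure. Thus $y$ determines $\Gamma$, and determines $S(u)$ at every point of $\overline{\Omega'}$.

The *zero noise posterior* $\nu^y$ is the conditional law of $u$ given $y$. It is the limit of two familiar posteriors.

First, let $x_1,x_2,\dots$ be i.i.d. points with a positive density on $\Omega'$, independent of $u$. Let $\nu^{(N)}$ be $\nu_0$ conditioned on $S(v(x_j))=y(x_j)$ for $j\le N$. This is the zero noise probit and level set posterior of [13, §4.3].

Second, let $y^\gamma=y+\gamma\xi$, where $\xi$ is white noise on $L^2_\mu(\Omega')$. Let $\nu^\gamma_{\rm ls}$ be the law of $u$ given $y^\gamma$. This is the Bayesian level set posterior.

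**Proposition 2.2.** *Let Assumptions 1–2 hold. Then $\nu^{(N)}\Rightarrow\nu^y$ almost surely as $N\to\infty$, and $\nu^\gamma_{\rm ls}\Rightarrow\nu^y$ in probability as $\gamma\to0$. Here $\Rightarrow$ is weak convergence on $X$.*

## 3 The Zero Noise Posterior

### 3.1 Form of the Posterior

Define

$$H_\Gamma=\{f\in H: f=0\text{ and }\nabla f=0\text{ on }\Gamma\},\qquad B_y=\{v\in X: yv>0\text{ on }\overline{\Omega'}\setminus\Gamma\}.$$

Let $N(m,\mathcal C_\Gamma)$ be the Gaussian measure on $X$ with mean $m$ and Cameron–Martin space $H_\Gamma$. The following theorem is proved in sections 6.3 and 6.4.

**Theorem 3.1.** *Let Assumptions 1–2 hold. With probability one there is a unique $m_y\in X$, depending only on $y$, such that*

$$\nu^y(\mathrm dv)=\mathsf Z^{-1}\,\mathbf 1_{B_y}(v)\,N(m_y,\mathcal C_\Gamma)(\mathrm dv),\qquad \mathsf Z=N(m_y,\mathcal C_\Gamma)(B_y)>0. \tag{3.1}$$

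*On $\Gamma$ we have $m_y=0$ and $\nabla m_y=\nabla u$. In particular $\nabla v=\nabla u$ on $\Gamma$ for $\nu^y$-almost every $v$.*

**Remark 3.2.** If $\Gamma=\emptyset$ then $m_y=0$, and (3.1) is the formula of [13]. Otherwise one might guess that it is enough to condition the prior on $v|_\Gamma=0$ before restricting to $B_y$. That would produce a centred Gaussian, whereas in fact $m_y\ne0$. The proof constructs $m_y$ as a limit of kriging interpolants of values and gradients on $\Gamma$. The hypothesis $d\ge2$ matters, because the argument needs infinitely many zeros.

### 3.2 Reconstruction of the Gradient

For the prior (2.1) the gradient can be read from the roughness of $\Gamma$. By a *box* we mean a closed rectangle $Q=Q'\times[a,b]\subset\Omega'$ with rational vertices, after a permutation and reflection of the coordinates. There are countably many boxes. Set

$$K_Q=\{v:\ \partial_dv>0\text{ on }Q,\quad v<0\text{ on }Q'\times\{a\},\quad v>0\text{ on }Q'\times\{b\}\}.$$

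This set is open in the $C^1$ topology and convex. For $v\in K_Q$, the zero set of $v$ in $Q$ is the graph of a function $h:Q'\to(a,b)$. We write $\Delta^M_w$ for the $M$th forward difference with step $w$.

**Proposition 3.3.** *Let Assumptions 1 hold, let $u$ have law (2.1) with $s>1$, and fix an integer $M\ge\alpha+1$. With probability one, whenever $u\in K_Q$,*

$$\lim_{j\to\infty}\frac{2^{2sj}}{j^2}\sum_{p=0}^{j^2-1}\big|\Delta^M_{2^{-j}e_1}h(z+p2^{-j}e_1)\big|^2=c_M\,\frac{(1+|\partial_1h(z)|^2)^s}{\big(\rho^{\alpha+1}|\partial_du|^2\big)(z,h(z))} \tag{3.2}$$

*locally uniformly in the interior of $Q'$. Here $c_M=(2\pi)^{-d}\int_{\mathbb R^d}|e^{i\xi_1}-1|^{2M}|\xi|^{-2\alpha}\,\mathrm d\xi$.*

The left side is a higher-order quadratic variation, as in [1, 19], applied to the non-Gaussian function $h$.

### 3.3 Higher Derivatives

**Theorem 3.4.** *Let Assumptions 1 hold and let $\nu_0$ be the prior (2.1), with $s>\frac{2d}{d+1}$. Let $k$ be the largest integer strictly below $s$, and put $k_*=\min\{k,\lceil d/2\rceil\}$. With probability one:*

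1. *every $f\in\mathcal H^\alpha$ that vanishes on $\Gamma$ satisfies $D^if=0$ on $\Gamma$ for all $i\le k_*$;*
2. *the law of $v|_{\overline{\Omega'}}$ under $\nu^y$ has support, in $C^k(\overline{\Omega'})$, equal to*

$$\big\{v:\ yv\ge0\text{ on }\overline{\Omega'},\quad D^iv=D^iu\text{ on }\Gamma\text{ for }0\le i\le k_*\big\}.$$

For large $\alpha$, then, the labels determine the gradient on $\Gamma$ when $d=2$. They also determine the Hessian when $d=3,4$, the third derivatives when $d=5,6$, and so on. They never determine the next normal derivative, nor the value of $u$ at any point of $\overline{\Omega'}\setminus\Gamma$.

## 4 Learning the Prior from the Labels

### 4.1 Equivalence and Singularity

Write $\theta=(\alpha,\tau,\rho)$, and let $\Lambda_\theta$ be the law of $y$ under the prior (2.1). Constant labels have positive probability for every $\theta$, so identification is possible only when a boundary is seen. For open $U\subset\Omega'$, let $\mathcal E_U$ be the event that some ball in $U$ contains both labels with positive measure. This event has positive probability if $U\neq\emptyset$.

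**Theorem 4.1.** *Let $\theta$ and $\theta'$ satisfy Assumptions 1 and (2.1), on the same sets $\Omega$ and $\Omega'$.*

1. *If $\alpha\ne\alpha'$ and $s,s'>1$, then $\Lambda_\theta$ and $\Lambda_{\theta'}$ are mutually singular on $\mathcal E_{\Omega'}$.*
2. *If $\alpha=\alpha'$ and $d\le4$, then $\Lambda_\theta$ and $\Lambda_{\theta'}$ are equivalent, for all $\tau,\tau',\rho,\rho'$.*
3. *If $\alpha=\alpha'$, $s>1$ and $d\ge5$, then $\Lambda_\theta$ and $\Lambda_{\theta'}$ are mutually singular on $\mathcal E_U$, where*

$$U=\Big\{x\in\Omega':\Big|\frac{\tau^2}{\rho(x)}-\frac{\tau'^2}{\rho'(x)}\Big|>\kappa\Big\}.$$

*The constant $\kappa$ is finite, does not depend on $\tau$ or $\tau'$, and is zero when $\rho=\rho'$.*

For fixed $\rho$ and $s,s'>1$ this is a complete classification. The laws are equivalent exactly when $\alpha=\alpha'$ and either $\tau=\tau'$ or $d\le4$.

The threshold has a simple heuristic explanation. Changing $\tau$ alters fluctuations at scale $r$ by a relative amount $r^2$. The labels see about $r^{-(d-1)}$ such fluctuations. The sum of $r^{4-(d-1)}$ over dyadic scales diverges exactly when $d\ge5$.

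### 4.2 Hierarchical Methods and Unlabelled Data

Take points $x_j$ as in section 2.3. Let $p_\theta^N$ be the probability under $\theta$ of the observed labels $y(x_1),\dots,y(x_N)$, given their locations. Put

$$R_N=\log\big(p_\theta^N/p_{\theta'}^N\big).$$

This is the log Bayes factor in a hierarchical model. It is also the total excess logarithmic loss from predicting each label from its predecessors with $\theta'$ in place of $\theta$.

**Corollary 4.2.** *Let $u$ be drawn with parameter $\theta$. In case 2 of Theorem 4.1, $R_N$ converges almost surely to a finite limit. In cases 1 and 3, $R_N\to\infty$ almost surely on $\mathcal E_{\Omega'}$ and $\mathcal E_U$ respectively.*

**Remark 4.3.** Taking $\rho'$ uniform amounts to ignoring the unlabelled data. For $d\le4$ this has finite total cost, and by [4] the two predictive laws for the future labels merge in total variation. The cost may be large for strongly clustered $\rho$, and we do not estimate it.

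Now let $d\ge5$ and $s>1$, and suppose $\rho$ is not constant on $\Omega'$. For large $\tau$ the oscillation of $\tau^2/\rho$ exceeds $2\kappa$. Then $U\neq\emptyset$ for every $\tau'$, and the cost is infinite with positive probability.

## 5 Conclusions

We have found the posterior of a Gaussian field given its sign. For the prior arising from the graph Laplacian, we have also found which features of the field and of the prior the sign determines.

Several cases are not covered. We have not described the posterior for $s\le\frac{2d}{d+1}$, nor proved the singularity statements for $s\le1$. We have kept $\Omega'$ away from $\partial\Omega$. Finally, we have worked with the continuum problem throughout. It would be useful to know how many vertices and labels a finite graph needs before these effects appear.

## References

[1] E. Anderes, *On the consistent separation of scale and variance for Gaussian random fields*, Ann. Statist., 38 (2010).

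[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[3] A. L. Bertozzi, X. Luo, A. M. Stuart and K. C. Zygalakis, *Uncertainty quantification in graph-based classification of high dimensional data*, SIAM/ASA J. Uncertain. Quantif., 6 (2018).

[4] D. Blackwell and L. Dubins, *Merging of opinions with increasing information*, Ann. Math. Statist., 33 (1962).

[5] V. I. Bogachev, *Gaussian Measures*, AMS, 1998.

[6] D. Bolin and K. Kirchner, *Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators*, Bernoulli, 29 (2023).

[7] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22 (1976).

[8] J. Cheeger, M. Gromov and M. Taylor, *Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds*, J. Differential Geom., 17 (1982).

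[9] S. R. Curtis, A. V. Oppenheim and J. S. Lim, *Reconstruction of two-dimensional signals from threshold crossings*, Proc. ICASSP, 1985.

[10] C. Dellacherie and P.-A. Meyer, *Probabilities and Potential*, North-Holland, 1978.

[11] V. De Oliveira, *Bayesian prediction of clipped Gaussian random fields*, Comput. Statist. Data Anal., 34 (2000).

[12] M. M. Dunlop, M. A. Iglesias and A. M. Stuart, *Hierarchical Bayesian level set inversion*, Stat. Comput., 27 (2017).

[13] M. M. Dunlop, D. Slepčev, A. M. Stuart and M. Thorpe, *Large data and zero noise limits of graph-based semi-supervised learning algorithms*, Appl. Comput. Harmon. Anal., 49 (2020); arXiv:1805.09450.

[14] T. Dupont and R. Scott, *Polynomial approximation of functions in Sobolev spaces*, Math. Comp., 34 (1980).

[15] N. García Trillos and D. Sanz-Alonso, *Continuum limit of posteriors in graph Bayesian inverse problems*, arXiv:1706.07193.

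[16] S. Ghosh and Y. Peres, *Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues*, Duke Math. J., 166 (2017).

[17] F. Hoffmann, B. Hosseini, Z. Ren and A. M. Stuart, *Consistency of semi-supervised learning algorithms on graphs: probit and one-hot methods*, arXiv:1906.07658.

[18] M. A. Iglesias, Y. Lu and A. M. Stuart, *A Bayesian level set method for geometric inverse problems*, Interfaces Free Bound., 18 (2016).

[19] J. Istas and G. Lang, *Quadratic variations and estimation of the local Hölder index of a Gaussian process*, Ann. Inst. H. Poincaré Probab. Statist., 33 (1997).

[20] Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev, *On the question of absolute continuity and singularity of probability measures*, Math. USSR-Sb., 33 (1977).

[21] M. Kac and D. Slepian, *Large excursions of Gaussian processes*, Ann. Math. Statist., 30 (1959).

[22] Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.

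[23] F. J. Narcowich, J. D. Ward and H. Wendland, *Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions*, Constr. Approx., 24 (2006).

[24] N. S. Pillai, *Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$*, arXiv:2603.23959.

[25] D. Sanz-Alonso and R. Yang, *Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective*, arXiv:2008.11809.

[26] O. Schramm and S. Sheffield, *A contour line of the continuum Gaussian free field*, Probab. Theory Related Fields, 157 (2013).

[27] R. T. Seeley, *Complex powers of an elliptic operator*, Proc. Sympos. Pure Math., 10 (1967).

[28] A. Weihs and M. Thorpe, *Consistency of fractional graph-Laplacian regularization in semi-supervised learning with finite labels*, arXiv:2303.07818.

[29] H. Zhang, *Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics*, J. Amer. Statist. Assoc., 99 (2004).

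## 6 Appendix

The general facts about Gaussian measures used below can be found in [5].

### 6.1 Function Spaces

We write $\|\cdot\|_a$ for the $H^a$ norm, and $|\cdot|_{a,B}$ for the Sobolev–Slobodeckij seminorm on a ball $B$. We use four standard facts.

**(F1)** For $\chi\in C_c^\infty(\Omega)$ and $a\ge0$, multiplication by $\chi$ is bounded from $\mathcal H^a$ to $H^a(\mathbb R^d)$, and from $H^a(\mathbb R^d)$ to $\mathcal H^a$. For even integers $a$ this follows from interior elliptic regularity. The general case follows by interpolation.

**(F2)** Suppose the Cameron–Martin space of a centred Gaussian field embeds in $H^a_{\rm loc}$, and let $0<\sigma<a-d/2$. On each compact set the field is almost surely $C^\sigma$, and its norm has a Gaussian tail. This follows from Sobolev embedding and the theorems of Kolmogorov and Fernique.

**(F3)** If $B$ has radius $r$ and $f\in H^a(B)$, there is a polynomial $\pi$ of degree less than $a$ with

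$$r^i\|D^i(f-\pi)\|_{L^\infty(B)}\lesssim r^{a-d/2}|f|_{a,B},\qquad 0\le i<a-d/2 .$$

This is [14] combined with Sobolev embedding. One may take $\pi=0$ if $r^{-d/2}\|f\|_{L^2(B)}$ is added on the right. For balls of bounded overlap, $\sum_B|f|_{a,B}^2\lesssim\|f\|_a^2$.

**(F4)** Fix a compactly supported orthonormal wavelet basis on $\mathbb R^d$ or a torus, with sufficiently many derivatives and vanishing moments [22]. If $w\in C^\sigma$ has compact support and $\psi$ is of generation $j$, then $|\langle w,\psi\rangle|\lesssim2^{-j(d/2+\sigma)}\|w\|_{C^\sigma}$.

Given a set $A$, let $T_{A,J}w$ retain the terms that are of generation at most $J$, or whose support meets $A$. For integers $0\le k<\sigma$, the discarded series converges in $C^k$ and has norm $O(2^{-J(\sigma-k)})$. Hence $T_{A,J}w\to w$ in $C^k$, and the two functions have the same derivatives on $A$ up to order $k$. Moreover $\|T_{A,J}w\|_\alpha^2\lesssim\sum2^{2j\alpha}|\langle w,\psi\rangle|^2$, with the sum over retained terms.

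*Proof of Lemma 2.1.* By (F1) and (F2), $\nu_0$ is carried by $X$. Since $C_c^\infty(\Omega)\subset\mathcal H^\alpha$, condition (G1) holds. By compactness, $(u(x),\nabla u(x))$ has a density bounded uniformly on $\overline{\Omega'}$.

Choose $\frac{2d}{d+1}<\sigma<\min\{s,2\}$, and restrict to the event that the $C^\sigma$ norm of $u$ near $\overline{\Omega'}$ is at most $R$. A common zero of $u$ and $\nabla u$ within distance $r$ of $x$ forces $|u(x)|\lesssim r^\sigma$ and $|\nabla u(x)|\lesssim r^{\sigma-1}$. A union bound over an $r$-net gives probability $O(r^{\sigma+d(\sigma-1)-d})$, which tends to zero with $r$. On $\partial\Omega'$ the same argument applies with $d-1$ in place of $d$, since $\frac{2(d-1)}d<\frac{2d}{d+1}$. Letting $R\to\infty$ proves (G2). ∎

### 6.2 Local Structure of the Prior

Embed a neighbourhood of $\overline{\Omega'}$ in a flat cubic torus $\mathbb T$. Extend $\rho$ from this neighbourhood to a smooth positive function on $\mathbb T$, and let $\mathcal L_{\mathbb T}$ be the corresponding operator. On $L^2(\mathbb T,\mathrm dx)$ define the self-adjoint operator

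$$\mathsf C=\rho^{(\alpha+1)/2}(\mathcal L_{\mathbb T}+\tau^2I)^{-\alpha}\rho^{(\alpha-1)/2}.$$

Let $\mathbb P=N(0,\mathsf C)$. Primes indicate the same objects for $\theta'$.

**Lemma 6.1.** *If $u$ has law (2.1), then the law of $\rho^{(\alpha+1)/2}u|_{\Omega'}$ is equivalent to the law of the restriction to $\Omega'$ of a draw from $\mathbb P$. Furthermore $\langle\lambda,\mathsf C\lambda\rangle\asymp\|\lambda\|_{-\alpha}^2$. The operator $\mathsf C-(I-\Delta)^{-\alpha}$ is pseudodifferential of order $-2\alpha-2$, with principal symbol*

$$|\xi|^{-2\alpha-2}\big(b_{\alpha,\rho}(x,\xi/|\xi|)-\alpha\tau^2/\rho(x)\big), \tag{6.1}$$

*where $b_{\alpha,\rho}$ is smooth, real and independent of $\tau$.*

*Proof.* By [27], $\mathsf C$ is an invertible classical elliptic operator. The principal symbol of $\mathcal L_{\mathbb T}$ is $\rho|\xi|^2$, so that of $\mathsf C$ is $|\xi|^{-2\alpha}$. The norm equivalence follows because $(\mathcal L_{\mathbb T}+\tau^2I)^{-\alpha/2}$ is an isomorphism from $H^{-\alpha}$ to $L^2$.

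Let $e$ be the symbol of degree $-2\alpha-1$ of $\mathsf C-(I-\Delta)^{-\alpha}$. In the construction of [27], the homogeneous terms for a power of a second-order differential operator are alternately even and odd in $\xi$. Multiplication by smooth functions preserves this property, so $e$ is odd. Self-adjointness makes $e$ real. The operator preserves real functions, so $e(x,-\xi)=\overline{e(x,\xi)}$. Hence $e=0$. Formula (6.1) follows from

$$(\mathcal L_{\mathbb T}+\tau^2I)^{-\alpha}=(\mathcal L_{\mathbb T}+I)^{-\alpha}-\alpha(\tau^2-1)(\mathcal L_{\mathbb T}+I)^{-\alpha-1}+\text{lower order}.$$

The covariance of $\rho^{(\alpha+1)/2}u$ on $L^2(\Omega,\mathrm dx)$ is given by the formula for $\mathsf C$, with $\mathcal L$ in place of $\mathcal L_{\mathbb T}$. Following [8], write $(t^2+\tau^2)^{-\alpha}=F_0(t)+F_1(t)$. Here both functions are even, $\widehat F_0$ is supported in a small interval, and $F_1$ is Schwartz.

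By finite propagation speed for the wave equation, $F_0(\sqrt{\mathcal L})$ and $F_0(\sqrt{\mathcal L_{\mathbb T}})$ have the same kernel near $\overline{\Omega'}\times\overline{\Omega'}$. Both $F_1$ terms have smooth kernels there, by interior regularity. The two restricted fields therefore have covariance kernels that differ by a smooth function. By (F1), both have Cameron–Martin space $H^\alpha(\Omega')$. The Feldman–Hájek theorem gives equivalence. ∎

Multiplication by a power of $\rho$ does not change signs. We may therefore prove Proposition 3.3 and Theorem 4.1 under $\mathbb P$ and $\mathbb P'$, omitting the factor $\rho^{\alpha+1}$ in (3.2).

We also fix notation for successive observations. Let $\ell_1,\ell_2,\dots\in H^{-\alpha}$ be linearly independent functionals. Let $\omega_n$ be the variance of $\ell_n(u)$ under $\mathbb P$, given its predecessors. The *innovations* $\lambda_n$ are the Gram–Schmidt orthonormalization of the list in the inner product $\langle\cdot,\mathsf C\cdot\rangle$. The best linear predictor under $\mathbb P$ is a competitor under $\mathbb P'$, so

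$$\frac{\omega_n'}{\omega_n}-1\le\langle\lambda_n,(\mathsf C'-\mathsf C)\lambda_n\rangle. \tag{6.2}$$

### 6.3 Conditioning on Zeros

In this section and the next we use only Assumptions 1–2. The first lemma is a form of the Kac–Rice formula [2, 21].

**Lemma 6.2.** *Let $c_1,\dots,c_n:[0,1]\to\overline{\Omega'}$ be disjoint smooth arcs. Let $K\subset X$ be open. Suppose that, for $v\in K$, each $v\circ c_i$ has exactly one zero, which is simple and lies in $(0,1)$. Then, as measures on $K$,*

$$\nu_0(\mathrm dv)=\int_{[0,1]^n}p_t(0)\,J_t(v)\,\mathsf N_t(\mathrm dv)\,\mathrm dt,\qquad J_t(v)=\prod_{i=1}^n|(v\circ c_i)'(t_i)|. \tag{6.3}$$

*Here $p_t$ is the density of $(u(c_i(t_i)))_{i\le n}$, and $\mathsf N_t$ is the Gaussian measure obtained by conditioning this vector to vanish.*

*Proof.* Each point of $K$ lies in a ball $K_0\subset K$ such that, for all small $\delta$ and all $v\in K_0$,

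$$1=(2\delta)^{-n}\int_{[0,1]^n}\mathbf 1\big\{\max_i|v(c_i(t_i))|<\delta\big\}\,J_t(v)\,\mathrm dt.$$

Multiply by a bounded continuous function $\varphi$ supported in $K_0$, and take expectations. For each $t$, condition on $(u(c_i(t_i)))_i=b$. The conditional law is a translate of $\mathsf N_t$ depending linearly on $b$.

The function $\varphi J_t$ is bounded and continuous. By (G1) and compactness, $p_t(b)$ is continuous and uniformly bounded. Dominated convergence as $\delta\to0$ gives (6.3) on $K_0$, and countably many such balls cover $K$. ∎

Let $P_i$ be the zero of $u$ on the $i$th arc. Suppose a list $D$ contains $P_1,\dots,P_n$ and some first derivatives of $u$ at these points, which determine the derivatives along the arcs. Then $J_t$ is a function of $D$. Disintegrating (6.3) gives

$$\operatorname{Law}(u\mid u\in K,\ D)=\mathsf N_D(\,\cdot\mid K). \tag{6.4}$$

Here $\mathsf N_D$ is the prior conditioned on $v(P_i)=0$ and on the listed derivatives, as if the points $P_i$ were deterministic.

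**Lemma 6.3.** *There is a Borel set $\mathcal G$ of regular functions, with $\nu_0(\mathcal G)=1$, such that any two members of $\mathcal G$ with the same labels have the same gradient on $\Gamma$.*

*Proof.* Fix a box $Q$, an integer $R$ and a rational point $z\in Q'$. Let $K=K_Q\cap\{\|v\|_X<R\}$, which is open and convex. Choose distinct $z_i\in Q'$ converging to $z$. Apply Lemma 6.2 to the vertical segments over $z_1,\dots,z_n$, and put $a_i=\partial_du(P_i)$.

Condition on $u\in K$ and on $P_1,\dots,P_n$. By (6.3), the vector $a$ has a density on $(0,R)^n$ proportional to

$$g(a)\prod_{i=1}^na_i .$$

The function $g$ is the density of a linear image of $\mathsf N_t|_K$. It is log-concave because $K$ is convex. The function $-\sum_i\log a_i$ has Hessian at least $R^{-2}I$. The Brascamp–Lieb inequality [7] therefore gives

$$\operatorname{Var}\Big(\frac1n\sum_{i=1}^na_i\ \Big|\ u\in K,\ P_1,\dots,P_n\Big)\le\frac{R^2}n .$$

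Let $F_n(P_1,\dots,P_n)$ be the conditional mean of this average. The average converges to $\partial_du(z,h(z))$ by continuity. By the Borel–Cantelli lemma, $F_{n^2}$ converges to the same limit almost surely on $K$. Define $\mathcal G$ by removing these null sets, for all $Q$, $R$ and $z$, from the regular functions.

Suppose $v,v'\in\mathcal G$ have the same labels, and let $x\in\Gamma\cap\Omega'$. Their gradients at $x$ are positive multiples of each other. Hence both functions lie in a common set $K$ whose box contains $x$ in its interior. They have the same zeros, so $\partial_dv=\partial_dv'$ on $\Gamma$ above every rational $z$. By continuity this also holds at $x$, and so $\nabla v(x)=\nabla v'(x)$. Finally, regularity makes $\Gamma\cap\Omega'$ dense in $\Gamma$. ∎

### 6.4 The Zero Noise Posterior

*Proof of Theorem 3.1.*

*Localization.* Let $v_0$ be regular. A partition of unity gives a smooth vector field $V$, tangent to $\partial\Omega'$, with $Vv_0>0$ on the zero set of $v_0$. Choose $\delta>0$ small, and then a smooth $g$ close to $v_0$ in $C^1(\overline{\Omega'})$. We may arrange that $Vg>0$ on $\{|g|\le\delta\}$, and that $v_0$ belongs to

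$$K=\{v\in X:\ vg>0\text{ on }\{|g|\ge\delta\},\quad Vv>0\text{ on }\{v=0\}\}.$$

Both conditions refer to subsets of $\overline{\Omega'}$. The set $K$ is open, and countably many such sets cover the regular functions. It suffices to work on one of them with $\nu_0(K)>0$.

Whether a regular function belongs to $K$ depends only on its labels. If $g$ has no zeros, then $K=B_y$ and the theorem holds with $m_y=0$; uniqueness is shown below. Otherwise the flow lines of $V$ divide $\{|g|\le\delta\}$ into disjoint arcs, indexed by $\{g=0\}$. Every $v\in K$ has exactly one zero on each arc. Choose a dense sequence of distinct arcs. The corresponding zeros $P_i$ of $u$ are dense in $\Gamma$.

Let $D_n=(P_i,\nabla u(P_i))_{i\le n}$. By Lemma 6.3, the maps $u\mapsto D_\infty$ and $u\mapsto y$ have the same fibres on $K\cap\mathcal G$. By Blackwell's theorem [10], they generate the same $\sigma$-algebra there. The same theorem shows that $\{u\in K\}$ is $y$-measurable up to a null set. Martingale convergence and (6.4) now give, almost surely on $K$,

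$$\mathsf N_n(\,\cdot\mid K)\Rightarrow\nu^y,\qquad \nu^y(K)=1. \tag{6.5}$$

Here $\mathsf N_n=\mathsf N_{D_n}=N(m_n,\mathcal C_n)$. Its mean $m_n$ is the kriging interpolant of the data. Its Cameron–Martin space is

$$H_n=\{f\in H:f(P_i)=0,\ \nabla f(P_i)=0\text{ for }i\le n\}.$$

Fix a realization for which (6.5) holds.

*The normalizing constants stay positive.* Let $K_\epsilon=\{v:\operatorname{dist}(v,X\setminus K)>\epsilon\}$. These sets are open and increase to $K$ as $\epsilon\downarrow0$. By (6.5), for some $\epsilon>0$,

$$\liminf_n\ \mathsf N_n(K_\epsilon)/\mathsf N_n(K)>\tfrac12. \tag{6.6}$$

The unit ball of $H_n$ lies in that of $H$, which is bounded in $X$. So there is $c>0$, independent of $n$, such that the $H_n$-neighbourhood of $K_\epsilon$ of radius $c$ lies in $K$. Let $\Psi$ be the standard normal distribution function, and write $\mathsf N_n(K)=\Psi(t_n)$. The Gaussian isoperimetric inequality gives

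$$\mathsf N_n(K_\epsilon)\le\Psi(t_n-c).$$

Since $\Psi(t-c)/\Psi(t)\to0$ as $t\to-\infty$, (6.6) forces $\zeta:=\inf_n\mathsf N_n(K)>0$.

*Passage to the limit.* The spaces $H_n$ decrease to $H_\Gamma$. Take an orthonormal basis of $H$ made from bases of $H_\Gamma$ and of the finite-dimensional spaces $H_{n-1}\ominus H_n$, where $H_0=H$. The associated Gaussian series converge almost surely in $X$. It follows that $N(0,\mathcal C_n)\Rightarrow N(0,\mathcal C_\Gamma)$.

By this and (6.5), there are compact sets $L,L'$ with $\mathsf N_n(L)>\zeta/2$ and $N(0,\mathcal C_n)(L')>1-\zeta/2$ for every $n$. Then $L$ meets $m_n+L'$, so $m_n\in L-L'$. Along a subsequence we therefore have $m_n\to m$ in $X$ and $\mathsf N_n(K)\to\mathsf Z>0$. Testing (6.5) against bounded continuous functions that vanish outside $K$ gives

$$\nu^y=\mathsf Z^{-1}\mathbf 1_K\,N(m,\mathcal C_\Gamma).$$

Since the $P_i$ are dense, $m=0$ and $\nabla m=\nabla u$ on $\Gamma$. The same holds for almost every draw from $N(m,\mathcal C_\Gamma)$. For such a function, membership of $K$ is equivalent to membership of $B_y$. This proves (3.1).

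*Uniqueness.* Suppose $m'$ also satisfies (3.1). The two Gaussian measures are then not singular, so $m-m'\in H_\Gamma$. Their Cameron–Martin density is constant on a set of positive measure. Unless $m=m'$, this density has a log-normal law, which has no atoms. Hence $m=m'$, and the whole sequence $m_n$ converges. ∎

*Proof of Proposition 2.2.* By the law of large numbers, the pairs $(x_j,y(x_j))$ determine $y$. Up to null sets they therefore generate $\sigma(y,x_1,x_2,\dots)$. The locations are independent of $u$, so martingale convergence gives the first claim.

For the second, let $Y_t=ty+W_t$, with $W$ an independent cylindrical Wiener process. Realize $y^\gamma$ as $Y_t/t$ with $t=\gamma^{-2}$. The Brownian bridge on $[0,t]$ is independent of $(u,Y_t)$, so $\nu^\gamma_{\rm ls}$ is the law of $u$ given the path up to time $t$. Together these paths generate $\sigma(y,W)$. Martingale convergence applies again. ∎

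### 6.5 Roughness of the Decision Boundary

*Proof of Proposition 3.3.* Let $u\sim\mathbb P$ and $r=2^{-j}$. For $x\in\mathbb T$ and $1\le|w|\le R$, put

$$\zeta_p=r^{-s}\Delta^M_{rw}u(x+prw),\qquad 0\le p<j^2 .$$

We first show that, almost surely,

$$j^{-2}|\zeta|^2\to c_M|w|^{2s}\quad\text{uniformly in }x\text{ and }w. \tag{6.7}$$

The functional $\lambda:f\mapsto\Delta^M_{rw}f(x)$ satisfies

$$\|\lambda\|_{-a}^2=|\mathbb T|^{-1}\sum_\xi|e^{irw\cdot\xi}-1|^{2M}(1+|\xi|^2)^{-a}.$$

Comparison with an integral shows that this is $(c_M+o(1))|rw|^{2s}$ for $a=\alpha$, and $O(r^{2s+2})$ for $a=\alpha+1$. By Lemma 6.1, $\mathbb E\zeta_p^2\to c_M|w|^{2s}$ uniformly.

The operator $\Delta^M_{rw}$ annihilates polynomials of degree less than $\alpha$. So (F3) gives

$$\sum_pr^{-2s}|\Delta^M_{rw}f(x+prw)|^2\lesssim\|f\|_\alpha^2.$$

Thus the covariance matrix of $\zeta$ has bounded operator norm. By Gaussian concentration, $|\zeta|$ differs from $(\mathbb E|\zeta|^2)^{1/2}$ by more than $\delta j$ with probability at most $Ce^{-c\delta^2j^2}$.

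A net of mesh $r^{s+1}$ in $(x,w)$ has $e^{O(j)}$ points. Since $u$ is Lipschitz, moving to the net changes each $\zeta_p$ by $O(r)$. A union bound and the Borel–Cantelli lemma prove (6.7).

The rest of the proof is deterministic. Choose a non-integer $\sigma\in(1,s)$ with $\sigma+\beta>s$, where $\beta=\min\{\sigma-1,1\}$. Let $x=(z,h(z))$, $w=(e_1,\partial_1h(z))$ and $L=(j^2+M)r$. Write $u=T+E$, where $T$ is the Taylor polynomial of $u$ at $x$ of degree $\lfloor\sigma\rfloor$. Within distance $O(L)$ of $x$ we have $|E|\lesssim L^\sigma$ and $|\nabla E|\lesssim L^{\sigma-1}$.

Near $x$, the zero set of $T$ is the graph of a function $h_T$ with bounded $C^M$ norm. For $0\le t\le L$, the point of $\Gamma$ above $z+te_1$ equals $x+tw+O(L^{1+\beta})$. The mean value theorem in the last coordinate gives

$$(h-h_T)(z+te_1)=-\frac{E(x+tw)}{\partial_du(x)}+O(L^{\sigma+\beta}).$$

Take $M$th differences in $t$, and use $\Delta^M_{rw}T=0$. This yields

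$$r^{-s}\Delta^M_{re_1}h(z+pre_1)=-\frac{\zeta_p}{\partial_du(x)}+O\big(r^{M-s}+r^{-s}L^{\sigma+\beta}\big).$$

The error tends to zero uniformly in $p$, and locally uniformly in $z$. Now (6.7) gives (3.2). ∎

### 6.6 Higher Derivatives

*Proof of Theorem 3.4.* Put $q=\lceil d/2\rceil$. Fix a regular realization $u$ that is locally $C^\sigma$ for all $\sigma<s$, and satisfies (3.2) for all $M\ge\alpha+1$.

*Part 1.* Suppose the derivatives of $f$ of order at most $i$ vanish on $\Gamma$, where $i<k_*$, but $D^{i+1}f$ does not. Then some derivative $g$ of $f$, of order $i$, vanishes on $\Gamma$ and has nonzero gradient at a point of $\Gamma\cap\Omega'$. This gradient is normal to $\Gamma$. After changing the sign of $g$ if necessary, there is a box with $u,g\in K_Q$.

We have $g\in H^a_{\rm loc}$ with $a=\alpha-i$, and $a-d/2=s-i>1$. In particular $g\in C^{1+\epsilon}$ for some $\epsilon\in(0,1)$. Let $r=2^{-j}$, and let $z$ range over the points of $r\mathbb Z^{d-1}$ in a fixed cube interior to $Q'$. Grouping these points in runs of length $j^2$, we obtain from (3.2) that

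$$\sum_z|\Delta^M_{re_1}h(z)|^2\gtrsim r^{2s-(d-1)}. \tag{6.8}$$

We now use $g$ to bound this sum from above. Let $B_z$ be the ball of radius $Ar$ about $(z,h(z))$. Take the constant $A$ so large that the graph of $h$ over $z+[0,Mr]e_1$ lies in the concentric ball of half the radius.

Put $\eta_z=|g|_{a,B_z}$. The balls have bounded overlap and their union has volume $O(r)$. By absolute continuity of the integral defining the seminorm, $\sum_z\eta_z^2\to0$.

By (F3), there are polynomials $\pi_z$ of degree less than $a$ such that

$$|g-\pi_z|+r|\nabla g-\nabla\pi_z|\lesssim r^{s-i}\eta_z\quad\text{on }B_z.$$

For small $r$, therefore, $\partial_d\pi_z$ is bounded below on $B_z$. The zero set of $\pi_z$ over the segment is a graph $h_z$, and $|h-h_z|\lesssim r^{s-i}\eta_z$.

On $B_z$ the gradient of $\pi_z$ is within $O(r^\epsilon)$ of a constant. Equivalence of norms on polynomials gives $|D^l\pi_z|\lesssim r^{1-l+\epsilon}$ for $2\le l<a$. With $\ell=r^{1-\epsilon/a}$, this implies $|D^l\pi_z|\lesssim\ell^{1-l}$ for every $l\ge1$. Implicit differentiation gives $|\partial_1^Mh_z|\lesssim\ell^{1-M}$. Hence $|\Delta^M_{re_1}h_z(z)|\lesssim r^{M\epsilon/a}$.

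Choosing $M$ large, we conclude that

$$\sum_z|\Delta^M_{re_1}h(z)|^2\lesssim r^{2(s-i)}\sum_z\eta_z^2+r^{2M\epsilon/a-(d-1)}=o(r^{2s-2i}).$$

Since $2i\le2(q-1)\le d-1$, this contradicts (6.8). Part 1 follows by induction on $i$.

*Part 2.* Let

$$\mathcal I=\{f\in C^k(\overline{\Omega'}):D^if=0\text{ on }\Gamma\text{ for }i\le k_*\}.$$

We claim that $\mathcal I$ is the closure of $H_\Gamma$ in $C^k(\overline{\Omega'})$. Part 1 gives one inclusion. For the other we show that the functions $gu^{q+1}$, with $g\in C_c^\infty(\Omega)$, lie in this closure and are dense in $\mathcal I$.

Let $w=gu^{q+1}$, and choose $\max\{k,s-\frac12\}<\sigma<s$. Consider a wavelet $\psi$ of large generation $j$ whose support contains a point $x\in\Gamma$. Let $T$ be the Taylor polynomial of $u$ at $x$ of degree $k$. On the support of $\psi$ we have $|u|+|T|\lesssim2^{-j}$ and $|u-T|\lesssim2^{-j\sigma}$. Thus $|w-gT^{q+1}|\lesssim2^{-j(\sigma+q)}$ there.

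The function $gT^{q+1}$ is smooth, with bounds uniform in $x$. The vanishing moments of $\psi$ therefore give

$$|\langle w,\psi\rangle|\lesssim2^{-j(d/2+\sigma+q)}.$$

There are $O(2^{j(d-1)})$ such wavelets. Their total contribution to $\|T_{\Gamma,J}w\|_\alpha^2$ is at most a constant times

$$\sum_j2^{j(d-1-2q+2(s-\sigma))},$$

which is finite because $2q\ge d$. Multiply $T_{\Gamma,J}w$ by a cutoff in $C_c^\infty(\Omega)$ that equals one near $\overline{\Omega'}$. By (F1) and (F4), the result lies in $H_\Gamma$, and converges to $w$ in $C^k(\overline{\Omega'})$ as $J\to\infty$.

To prove density, localize $f\in\mathcal I$ by a partition of unity. Away from $\Gamma$ we can divide by $u^{q+1}$. Near $\Gamma$, regularity provides $C^k$ coordinates $(z,t)$, with $t=u$, in which $\overline{\Omega'}$ is the whole space or the half-space $\{z_1\ge0\}$. Mollify $f$ in $z$ only, using a one-sided kernel in the second case. This preserves membership of $\mathcal I$, and makes the coefficients $f_i(z)=\partial_t^if(z,0)/i!$ smooth.

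With $\chi$ a cutoff equal to one near zero, write

$$f=\chi(t)\sum_{k_*<i\le k}t^if_i(z)+\tilde f .$$

Every term of the sum has $i>q$. The derivatives of $\tilde f$ up to order $k$ vanish at $t=0$, so $(1-\chi(t/\epsilon))\tilde f\to\tilde f$ in $C^k$. Hence $f$ is a limit of products of $t^{q+1}$ with $C^k$ functions. Approximating these factors by smooth functions proves the claim.

After restriction to $\overline{\Omega'}$, the measure $N(m_y,\mathcal C_\Gamma)$ therefore has support $m_y+\mathcal I$. Almost surely $u$ lies in the support of its own conditional law, so $m_y+\mathcal I=u+\mathcal I$. Within this affine space, $B_y$ coincides with the open set $K$ of section 6.4. The support of the posterior is thus the closure of $B_y\cap(u+\mathcal I)$.

If $v\in u+\mathcal I$ and $yv\ge0$, then $(1-\epsilon)v+\epsilon u\in B_y$ for $0<\epsilon<1$. This identifies the closure. ∎

### 6.7 Equivalence in Dimension at Most Four

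*Proof of Theorem 4.1, part 2.* We recover the sign by an adaptive search that reveals little else about $u$. Fix $0<\beta<\frac12\min\{s,1\}$, $0<\epsilon<\beta/4$ and an integer $J$. Constants below do not depend on $J$.

*The search.* For a dyadic cube $\square$ of $\mathbb T$, let $x_\square$ be its centre. All cubes of generation at most $J$ are *active*. The children of an active cube of generation $j\ge J$ are active exactly when $|u(x_\square)|\le2^{-\beta j}$. We observe $u$ at the centres of the active cubes, one at a time, in order of generation. Let $A$ be the set of these centres, and $n_j$ the number of active cubes of generation $j$.

Define $\hat y_J(x)=S(u(x_\square))$, where $\square$ is the smallest active cube containing $x$. If there is no smallest such cube, set $\hat y_J(x)=0$. This is a function of the observations. It equals $S(u)$ whenever $u$ oscillates by at most $2^{-\beta j}$ on every cube of each generation $j\ge J$. By (F2), applied with exponent $2\beta$,

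$$\mathbb P(\hat y_J\ne S(u))+\mathbb P'(\hat y_J\ne S(u))\le C\exp(-c2^{2\beta J}). \tag{6.9}$$

The first $n$ observation points take countably many possible values, and are determined by the first $n-1$ observations. The usual Gaussian conditioning formulas therefore apply. Let $\hat u_n$, $\omega_n$ and $\lambda_n$ be the conditional mean, variance and innovation of the $n$th observation under $\mathbb P$. By the chain rule, the relative entropy of the law of the observations under $\mathbb P'$, with respect to their law under $\mathbb P$, is

$$\mathsf K_J=\frac12\,\mathbb E'\sum_n\Big[\frac{(\hat u_n'-\hat u_n)^2}{\omega_n}+\frac{\omega'_n}{\omega_n}-1-\log\frac{\omega_n'}{\omega_n}\Big]. \tag{6.10}$$

*An interpolation bound.* Put $\sigma=s+2-\epsilon$. Let $w$ be any field defined jointly with $u\sim\mathbb P'$, such that $\mathbb E'\|w\|_{C^\sigma}^4<\infty$. Each $\lambda_n$ is supported on $A$, where $w=T_{A,0}w$. The number of wavelets of generation $j$ meeting $A$ is $O(\sum_{i\le j}n_i)$. Bessel's inequality and (F4) give

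$$\sum_n\langle\lambda_n,w\rangle^2\lesssim\|T_{A,0}w\|_\alpha^2\lesssim\|w\|_{C^\sigma}^2\sum_jn_j\,2^{-j(4-2\epsilon)}.$$

For $j\le J$ we have $n_j=2^{jd}$. The densities of $u(x)$ are uniformly bounded. For $j>J$, the Cauchy–Schwarz inequality therefore gives $\mathbb E'[\|w\|_{C^\sigma}^2n_j]\lesssim2^{j(d-\beta/2)}$. Since $d\le4$ and $2\epsilon<\beta/2$,

$$\mathbb E'\sum_n\langle\lambda_n,w\rangle^2\lesssim2^{2\epsilon J}. \tag{6.11}$$

The same bound holds with $\lambda_n'$ in place of $\lambda_n$.

*The means.* Take $w=(\mathsf C'-\mathsf C)\mathsf C'^{-1}u$. By Lemma 6.1 this operator has order $-2$, so $w$ has the required regularity. For a deterministic functional $\lambda$, the $\mathbb P'$-covariance of $\langle\lambda,u-w\rangle$ with $u(x)$ is $\langle\lambda,\mathsf C\delta_x\rangle$. This vanishes when $\lambda=\lambda_n$ and $x$ is an earlier observation point. Hence

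$$\frac{\hat u_n'-\hat u_n}{\sqrt{\omega_n}}=\mathbb E'[\langle\lambda_n,u\rangle\mid\text{past}]=\mathbb E'[\langle\lambda_n,w\rangle\mid\text{past}].$$

By Jensen's inequality and (6.11), the means contribute $O(2^{2\epsilon J})$ to (6.10).

*The variances.* By (6.2) and Lemma 6.1,

$$\omega_n'/\omega_n-1\lesssim\|\lambda_n\|_{-\alpha}\|\lambda_n\|_{-\alpha-2}\lesssim\|\lambda_n\|_{-\alpha-2}.$$

Likewise $\omega_n/\omega_n'-1\lesssim\|\lambda_n'\|_{-\alpha-2}$. For $t>0$ we have $t-1-\log t\le(t-1)_+^2+(t^{-1}-1)_+^2$. So the variances contribute at most a constant times

$$\mathbb E'\sum_n\big(\|\lambda_n\|_{-\alpha-2}^2+\|\lambda_n'\|_{-\alpha-2}^2\big).$$

This is $O(2^{2\epsilon J})$, by (6.11) with $w\sim N(0,(I-\Delta)^{-\alpha-2})$ independent of $u$. We have shown that $\mathsf K_J\lesssim2^{2\epsilon J}$.

*Conclusion.* Suppose $\mathbb P(S(u)\in\mathcal N)=0$. By (6.9), $\mathbb P(\hat y_J\in\mathcal N)\le C\exp(-c2^{2\beta J})$. For large $J$ the entropy inequality gives

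$$\mathbb P'(\hat y_J\in\mathcal N)\le\frac{\mathsf K_J+\log2}{\log\big(1/\mathbb P(\hat y_J\in\mathcal N)\big)}\lesssim2^{2(\epsilon-\beta)J}.$$

Use (6.9) again and let $J\to\infty$. This gives $\mathbb P'(S(u)\in\mathcal N)=0$. Exchanging $\theta$ and $\theta'$ proves equivalence. ∎

### 6.8 Singularity

We need a Bernstein inequality for values and gradients, of the kind proved in [23].

**Lemma 6.4.** *Let $s>1$ and let $r>0$ be small. Let $\lambda$ be a linear combination of evaluations of a function and its first derivatives at $r$-separated points of $\mathbb T$. Then $\|\lambda\|_{-\alpha-1}\gtrsim r\|\lambda\|_{-\alpha}$, with a constant independent of the points.*

*Proof.* Let $\|f\|_\alpha\le1$. Write $f=f_0+f_1$, where $f_0$ contains the frequencies $|\xi|\le1/r$. Then $\|f_0\|_{\alpha+1}\lesssim r^{-1}$ and $\|f_1\|_0\lesssim r^\alpha$. Apply (F3), with $\pi=0$, on disjoint balls about the points $P_i$:

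$$\sum_i\big(|f_1(P_i)|^2+r^2|\nabla f_1(P_i)|^2\big)\lesssim r^{2s}.$$

Let $\chi$ be a cutoff supported in $B(0,\frac12)$ and equal to one near zero. Set

$$f_2(x)=\sum_i\chi\Big(\frac{x-P_i}r\Big)\big(f_1(P_i)+\nabla f_1(P_i)\cdot(x-P_i)\big).$$

Then $\|f_2\|_a\lesssim r^{\alpha-a}$ for integers $a\ge0$, and by interpolation for all $a\ge0$. Therefore

$$|\langle\lambda,f\rangle|=|\langle\lambda,f_0+f_2\rangle|\lesssim r^{-1}\|\lambda\|_{-\alpha-1}.$$

Take the supremum over $f$. ∎

*Proof of Theorem 4.1, parts 1 and 3.* In part 1 set $U=\Omega'$. In part 3 set

$$\kappa=\alpha^{-1}\sup_{\overline{\Omega'}\times\mathbb S^{d-1}}|b_{\alpha,\rho}-b_{\alpha,\rho'}|.$$

Suppose the label laws are not singular on $\mathcal E_U$. We can then couple $u\sim\mathbb P$ and $u'\sim\mathbb P'$ so that, with positive probability, their labels agree and lie in $\mathcal E_U$.

*A common box.* On this event $uu'\ge0$ on $\Omega'$. Also $u$ changes sign along some axis-parallel segment in $U$ with rational endpoints. By Bulinskaya's lemma [2], almost surely neither field has a double zero on any such segment. Since $uu'\ge0$, they have a common simple zero, with derivatives of the same sign.

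There is consequently a deterministic box $Q\subset U$ for which, with positive probability, $u,u'\in K_Q$ and their zero sets in $Q$ agree. If $\alpha\ne\alpha'$, this contradicts (3.2), used with a common $M$. Part 1 is proved.

If $\alpha=\alpha'$, then (3.2) shows that the gradients of $u$ and $u'$ agree on this zero set too. Enumerate dyadic grids in $Q'$ as $z_1,z_2,\dots$, so that the first $n$ points are $cn^{-1/(d-1)}$-separated. For $u\in K_Q$, put $P_n=(z_n,h(z_n))$ and

$$V_n=(P_n,\partial_2u(P_n),\dots,\partial_du(P_n)),\qquad A_n=\partial_1u(P_n),\qquad D=(V_1,A_1,V_2,A_2,\dots).$$

We have shown that the laws of $D$ under $\mathbb P|_{K_Q}$ and $\mathbb P'|_{K_Q}$ are not singular.

On $C^1(\mathbb T)$ let $G=\min\{1,\operatorname{dist}(\cdot,K_Q^c)\}$. Let $\mathbb Q$ and $\mathbb Q'$ be the probability measures proportional to $G^2\mathbb P$ and $G^2\mathbb P'$. They are equivalent to the two restrictions, so the laws of $D$ under $\mathbb Q$ and $\mathbb Q'$ are not singular either. We now derive a contradiction.

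*The conditional laws are nearly Gaussian.* Let $\mathcal F_n=\sigma(V_1,A_1,\dots,A_{n-1},V_n)$. Let $\pi_n$ be the law of $A_n$ given $\mathcal F_n$, under $\mathbb Q$. Lemma 6.2 holds unchanged on $C^1(\mathbb T)$, and its Jacobian is $\mathcal F_n$-measurable. By (6.4), the $\mathbb Q$-law of $u$ given $\mathcal F_n$ is

$$G^2\mathsf N/\mathsf N(G^2),$$

where $\mathsf N$ is $\mathbb P$ conditioned on the observed values and derivatives.

Let $g_n$ be the Gaussian law of $\partial_1v(P_n)$ under $\mathsf N$. Let $\omega_n$ be its variance and $\lambda_n$ the corresponding innovation. Set $e_n=\mathsf C\lambda_n$. Under $\mathsf N$ we have $v=v^\perp+\xi e_n$, where $\xi$ is standard normal and independent of $v^\perp$. The vectors $e_n$ are $\mathcal F_n$-measurable, and orthonormal in the Cameron–Martin space of $\mathbb P$.

Let $\bar G$ be the average of $G$ over $\xi$. Under the probability measure proportional to $\bar G^2\mathsf N$, the variable $\partial_1v(P_n)$ has law $g_n$. Write $d_H^2$ for one minus the Hellinger affinity. Taking marginals decreases $d_H$. Together with the Gaussian Poincaré inequality, this gives

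$$d_H^2(\pi_n,g_n)\le1-\Big(\frac{\mathsf N(\bar G^2)}{\mathsf N(G^2)}\Big)^{1/2}\le\frac{\mathsf N\big((G-\bar G)^2\big)}{\mathsf N(G^2)}\le\mathbb E_{\mathbb Q}\Big[\frac{(\partial_{e_n}G)^2}{G^2}\,\Big|\,\mathcal F_n\Big].$$

In the last step we used that $\partial_{e_n}G=0$ almost everywhere on $\{G=0\}$.

Being Lipschitz, $G$ is $\mathbb P$-almost everywhere Gâteaux differentiable along the Cameron–Martin space, with bounded gradient [5, §5.11]. Bessel's inequality gives $\sum_n(\partial_{e_n}G)^2\le C$. Also $\mathbb E_{\mathbb Q}G^{-2}\le1/\mathbb EG^2<\infty$. Hence

$$\sum_nd_H^2(\pi_n,g_n)<\infty\quad\mathbb Q\text{-a.s.},\qquad\sum_nd_H^2(\pi_n',g_n')<\infty\quad\mathbb Q'\text{-a.s.} \tag{6.12}$$

The second statement follows by symmetry.

*The Gaussian laws differ.* By (6.1) and the definition of $U$, the principal symbol of $\mathsf C-\mathsf C'$ has a strict sign near $Q$. Exchanging the parameters if necessary, assume it is positive. Gårding's inequality gives, for $\lambda$ supported in $Q$,

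$$\langle\lambda,(\mathsf C-\mathsf C')\lambda\rangle\ge c\|\lambda\|^2_{-\alpha-1}-C\|\lambda\|^2_{-\alpha-d}.$$

Combining this with (6.2) and Lemma 6.4 yields

$$1-\frac{\omega_n'}{\omega_n}\ge c\,n^{-2/(d-1)}-C\|\lambda_n\|^2_{-\alpha-d}.$$

The last term is summable, because the $\lambda_n$ are orthonormal and the embedding $H^{-\alpha}\subset H^{-\alpha-d}$ is Hilbert–Schmidt. For $d\ge5$, the sequence $n^{-2/(d-1)}$ is not square summable. Whatever their means, the two Gaussians satisfy $d_H^2(g_n,g_n')\gtrsim(1-\omega_n'/\omega_n)_+^2$. Therefore, for every value of $D$,

$$\sum_nd_H^2(g_n,g_n')=\infty. \tag{6.13}$$

*Conclusion.* We finish with the argument of [20]. Let $L$ be the density of the absolutely continuous part of the $\mathbb Q'$-law of $D$, with respect to its $\mathbb Q$-law. Non-singularity means that $\mathbb Q(L>0)>0$.

Almost surely $L=\prod_iL_i$, where $L_i$ is the conditional likelihood ratio of the $i$th entry of $D$. Let $a_i=\mathbb E_{\mathbb Q}[\sqrt{L_i}\mid\text{past}]$ be the conditional affinity. With the convention $0/0=0$, the products $\prod_{i\le n}\sqrt{L_i}/a_i$ form a nonnegative supermartingale, so they are almost surely bounded. On $\{L>0\}$ this forces $\sum_i(1-a_i)<\infty$. In particular $\sum_nd_H^2(\pi_n,\pi_n')<\infty$ there.

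On $\{L>0\}$, every $\mathbb Q'$-null event for $D$ is also $\mathbb Q$-null. Thus both statements in (6.12) hold almost surely on this set. The triangle inequality for $d_H$ now contradicts (6.13). ∎

*Proof of Corollary 4.2.* Give the locations $x_j$ the same law under both parameters. Then $p^N_{\theta'}/p^N_\theta$ is the likelihood ratio of the first $N$ labelled points. As in the proof of Proposition 2.2, all the labelled points together determine $y$. Under $\theta$ the ratio therefore converges almost surely to the density, at $y$, of the absolutely continuous part of $\Lambda_{\theta'}$ with respect to $\Lambda_\theta$. By Theorem 4.1, this density is positive and finite in case 2, and vanishes on the stated events in cases 1 and 3. ∎
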